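\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kd}{{k^\dagger}}
\newcommand{\nm}{\tilde n_{\min}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Stagewise Convergence of sHAIL-Causal: Counterexamples \\ and a Short Proof of a Corrected Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.85\textwidth}
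\centering\small
\textit{``Since all models are wrong the scientist must be alert to what is importantly wrong.''} --- George E.\ P.\ Box
\end{minipage}
\end{center}

\begin{abstract}
\noindent The main theorem of \citet{fokoue} asserts that sHAIL-Causal, which climbs nested hypothesis classes $\cH_0\subseteq\cdots\subseteq\cH_K$, halts with high probability at the first class containing the causal mechanism, provided the environments perturb every causal parent (\emph{Richness}). That theorem is false as stated, so it has no proof at full strength. In a Gaussian linear example the probability of halting at the right level tends to zero. No change of stopping rule can rescue it, because two models satisfying its hypotheses can produce the same data and have different causal levels. We give a short proof of a corrected theorem for arbitrary nested classes. The confidence-set conclusion needs no new hypothesis. The halting conclusion needs a corrected rule and two further conditions, and then follows by trapping each fitted residual between two i.i.d.\ sequences. For regular linear models with independent covariates we derive both conditions from Richness, for almost every coefficient vector.
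\end{abstract}

\section{Introduction}

A learner that tries richer and richer models has to decide when to stop. With data from several environments, it can ask whether the fit has stopped improving and whether the residuals look alike in all environments. \citet{fokoue} combines these two checks in the procedure sHAIL-Causal. Theorem~7.1 of that paper, which we call the \emph{printed theorem}, says that the procedure stops at the first level containing the causal mechanism. Its argument treats three failure events separately, using a two-sample tail bound, a margin attributed to Richness, and an estimate of the fit gap. We know of no other proposed proof.

Our aim was a simpler proof of that statement. The statement is false, so what we prove is a corrected version with additional hypotheses. There are three contributions. First, we refute the printed theorem, both for its own stopping rule and for every other rule (Section~\ref{sec:fail}). Second, we state the missing conditions and prove a finite-sample replacement (Sections~\ref{sec:conditions} and~\ref{sec:main}). A single inequality rules out both early and late stopping, the fit statistic can be omitted, and the only concentration result needed is the one-sample Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. Third, we verify the conditions for linear least squares and identify a setting where Richness does yield the margin (Section~\ref{sec:linear}). No result of the source paper is used.

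\section{Related Work}

\textbf{Invariant Causal Prediction.} Inverting an invariance test to obtain a confidence set is due to \citet[Theorem~1]{peters}, and Theorem~\ref{thm:main}(a) is an instance of their idea. Comparing the residuals of a pooled fit across environments is the invariant residual distribution test of \citet{heinze}. Stopping at the first accepted level is the analogue, along a chain, of seeking minimal invariant sets \citep{mogensen}. \citet{patel} studies such sets for kernel classes, also by comparing estimation error with a margin.

\textbf{Identifiability and pooled bias.} \citet[Sections~2 and~4.3]{peters} point out that invariant sets need not be unique and that unfaithful models can defeat identification. Proposition~\ref{prop:twins} fits this known phenomenon to the hypotheses of the printed theorem. Confining cancellations to the zero set of a polynomial, as in Proposition~\ref{prop:rich}, is the usual argument for generic faithfulness \citep{spirtes}. The bias that spurious variables cause in pooled least squares is analyzed by \citet[Section~4.1]{fan}.

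\textbf{Empirical distributions of residuals.} The effect of estimation on the empirical law of residuals is a classical subject \citep{loynes}. Our sandwich is the standard bracketing device \citep[Chapter~19]{vaart}, combined with the sharp DKW inequality of \citet{massart}. We avoid the two-sample inequality with constant $2$ quoted in the source, which fails for equal sample sizes below $458$ \citep{wei}.

\section{Setup and Core Definitions}

Let $\cE$ be a finite set of at least two environments. Environment $e$ supplies $n_e$ i.i.d.\ copies of $(X,Y)\sim P_e$, independently of the others. Put
\[
n=\sum_e n_e,\qquad \nm=\min_{e\ne e'}\frac{n_en_{e'}}{n_e+n_{e'}}\;\le\;\min_e n_e .
\]
The response is $Y=f^\ast(X)+\eps$, where $f^\ast$ depends only on the causal parents $X_{S^\ast}$. The classes $\cH_0\subseteq\cdots\subseteq\cH_K$ are arbitrary, $h_k^\ast\in\cH_k$ is the pooled empirical risk minimizer, and $R_h=Y-h(X)$. Limits are taken with $\cE$ and $K$ fixed, and all statistics are assumed measurable.

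\begin{definition}[Fit and invariance statistics]
Let $F_{e,h}$ and $\hat F_{e,h}$ be the true and empirical distribution functions of $R_h$ in environment $e$. Define
\[
\Delta(h)=\max_{e,e'}\|F_{e,h}-F_{e',h}\|_\infty,\qquad
I(h)=\max_{e,e'}\|\hat F_{e,h}-\hat F_{e',h}\|_\infty,\qquad I_k=I(h_k^\ast).
\]
Let $D_k$ be the average of $R_{h_k^\ast}^2$ over all $n$ observations. Given non-random thresholds $\tau_n,\eta_n>0$, the acceptance region of the invariance test is $\hat C=\{h\in\cH_K: I(h)\le\tau_n\}$.
\end{definition}

The printed theorem has three hypotheses.
\begin{enumerate}[label=(\roman*)]
\item The law of $\eps$ is the same in all environments, and $f^\ast$ belongs to some $\cH_k$. As in Remark~5.4 of the source, $\kd$ is the least such $k$.
\item \emph{Richness}: for each $j\in S^\ast$, the law of $X_j$ is not the same in all environments.
\item $\tau_n\to0$, $\eta_n\to0$ and $\nm\tau_n^2\to\infty$.
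\end{enumerate}
It concludes that the procedure halts at $\kd$ with probability at least $1-\delta$, and that $h^\ast_\kd$ then lies in a $(1-\delta)$-confidence set given by the test. The halting level in its proof is
\begin{equation}\label{eq:printed}
\min\{k: D_{k-1}-D_k<\eta_n \text{ and } I_k\le\tau_n\},\qquad D_{-1}=\infty .
\end{equation}
No sample size is specified, so we read the claim generously, as holding for all sufficiently large $n$.

\section{Why the Printed Theorem Fails, and the Fix}
\label{sec:fail}

In every example of this paper, $\cE=\{0,1\}$, $n_0=n_1$, the class $\cH_k$ consists of the affine functions of $X_1,\dots,X_k$, and fitting is by least squares. The variables $N_1,N_2,\dots$ are independent standard normals. The thresholds are any sequences satisfying (iii).

\begin{proposition}[The printed rule misses the causal level]
\label{prop:miss}
Let $K=2$, $X_1=e+N_1$, $X_2=N_2$ and $Y=X_1+N_3$. Then (i) and (ii) hold with $\kd=1$, but the probability that \eqref{eq:printed} equals $1$ tends to zero.
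\end{proposition}

\begin{proof}
The noise $N_3$ is invariant, and the only parent $X_1$ is shifted. By the law of large numbers, $D_0\to9/4$ and $D_1\to1$ in probability. Since $\eta_n\to0$, we get $\Pr[D_0-D_1<\eta_n]\to0$.
\end{proof}

The source's Definition~5.3 words the halting rule differently, but it also requires $D_{k-1}-D_k<\eta_n$, so the example applies to it too. The error lies in the treatment of the failure event $F_2$. There the gap $D_{\kd-1}-D_\kd$ is taken to vanish, although it measures the gain from completing the causal model. Shifting the index removes this error, but does not save the theorem.

\begin{proposition}[No rule succeeds under (i)--(iii)]
\label{prop:twins}
There are two acyclic Gaussian linear structural causal models that satisfy (i) and (ii), induce the same laws $P_0,P_1$, and have $\kd=3$ and $\kd=1$ respectively. Hence, at every sample size, any rule based on the data finds $\kd$ with probability at most $1/2$ in one of them.
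\end{proposition}

\begin{proof}
Take $K=3$. The first model is
\[
X_1=e+N_1,\qquad X_2=e+N_2,\qquad X_3=-e+N_3,\qquad Y=X_1+X_2+X_3+N_4 .
\]
Its response noise is invariant, all three parents are shifted directly, and $\kd=3$. Now put
\[
\eps'=N_2+N_3+N_4,\qquad U=\tfrac13(2N_2-N_3-N_4),\qquad V=\tfrac12(N_3-N_4).
\]
The variables $N_1,\eps',U,V$ are jointly Gaussian and uncorrelated, hence independent. Substitution shows that the same vector $(X,Y)$ satisfies
\begin{align*}
X_1&=e+N_1, & Y&=X_1+\eps',\\
X_2&=e+\tfrac13(Y-X_1)+U, & X_3&=\tfrac12(Y-X_1-X_2-e)+V .
\end{align*}
These equations define the second model. Its response noise is invariant, the only parent $X_1$ is shifted directly, and $\kd=1$. A rule has the same output distribution in both models, and the probabilities of the outputs $1$ and $3$ sum to at most one.
\end{proof}

Both the rule and the hypotheses must therefore change. For the rule, one can either delete the fit check or make it look forward.

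\begin{definition}[Corrected stopping rules]
With $\min\varnothing=\infty$ and $D_{K+1}=D_K$, let
\[
\hat k=\min\{k: I_k\le\tau_n\},\qquad
\hat k^+=\min\{k: I_k\le\tau_n\text{ and }D_k-D_{k+1}<\eta_n\}.
\]
\end{definition}

The second rule agrees in its indexing with the source's Algorithm~1, which returns the level preceding a small gain in fit.

\section{The Missing Conditions, Precisely Stated}
\label{sec:conditions}

For a non-random predictor $h$ and a non-random function $b=b(X,Y)\ge0$, put
\[
\omega(h,b)=\max_e\,\sup_{t\in\mathbb{R}}\,P_e\big(|R_h-t|\le b\big).
\]
This bounds the probability mass that can cross any point when the residual moves by at most $b$. In the two assumptions below, $h_0,\dots,h_\kd$ and $b_0,\dots,b_\kd$ are non-random and may depend on $n$. We write $\omega_k=\omega(h_k,b_k)$. One should think of $h_k$ as the population fit at level $k$, and of $b_k$ as a bound on its estimation error.

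\begin{assumption}[Localization]
\label{as:loc}
With probability at least $1-\alpha_n$, the pointwise bound $|R_{h_k^\ast}-R_{h_k}|\le b_k$ holds for all $k\le\kd$. Moreover $h_\kd=f^\ast$ and $\omega_\kd\le\tau_n/4$.
\end{assumption}

\begin{assumption}[Separation]
\label{as:sep}
For every $k<\kd$, $\;\Delta(h_k)\ge2\tau_n+2\omega_k$.
\end{assumption}

\begin{remark}
Each assumption supplies a step that the original argument takes for granted. Localization allows fitted residuals to be treated like i.i.d.\ ones. Separation is the margin that the source attributes to Richness. Neither can simply be deleted, as Section~\ref{sec:needed} shows.
\end{remark}

\section{Main Theorem}
\label{sec:main}

We use the DKW inequality in the form proved by \citet{massart}. If $\hat F$ is the empirical distribution function of $m$ i.i.d.\ real variables with an arbitrary distribution function $F$, then
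\begin{equation}\label{eq:dkw}
\Pr\big[\|\hat F-F\|_\infty>s\big]\le2\exp(-2ms^2)\qquad\text{for all }s>0 .
\end{equation}

\begin{theorem}[Corrected Stagewise Convergence]
\label{thm:main}
Assume (i).
\begin{enumerate}[label=(\alph*)]
\item $\Pr[f^\ast\in\hat C]\ge1-2|\cE|\exp(-\nm\tau_n^2/2)$. Whenever $\hat k$, $\hat k^+$ or the rule \eqref{eq:printed} halts, the fit at the halting level lies in $\hat C$.
\item Under Assumptions~\ref{as:loc} and~\ref{as:sep},
\[
\Pr\big[\hat k=\kd\text{ and }f^\ast,h^\ast_\kd\in\hat C\big]\;\ge\;1-\alpha_n-4(K+1)|\cE|\exp(-\nm\tau_n^2/8).
\]
\item If $\kd=K$, then (b) also holds for $\hat k^+$. If $\kd<K$, suppose in addition that for some non-random $b$, with probability at least $1-\alpha_n'$, we have $|R_{h_k^\ast}-\eps|\le b$ for $k=\kd$ and $k=\kd+1$. Then (b) holds for $\hat k^+$ after subtracting $\alpha_n'+4\max_e\E_e[b(|\eps|+b)]/\eta_n$ from its right side.
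\end{enumerate}
In particular, under (iii) and for any $\delta>0$, the bound in (a) eventually exceeds $1-\delta$. So does the bound in (b) if $\alpha_n\to0$.
\end{theorem}

\begin{proof}
\textbf{Coverage.} The residual $R_{f^\ast}=\eps$ has one distribution function in all environments. If every $\hat F_{e,f^\ast}$ is within $\tau_n/2$ of it, then $f^\ast\in\hat C$. So \eqref{eq:dkw} gives the bound in (a). The rest of (a) holds because each rule halts only where $I_k\le\tau_n$.

\textbf{The sandwich.} Fix non-random $h$ and $b\ge0$. Let $F_e^\pm$ and $\hat F_e^\pm$ be the true and empirical distribution functions of $R_h\pm b$ in environment $e$. By the definition of $\omega$, we have $\|F_e^\pm-F_{e,h}\|_\infty\le\omega(h,b)$. By \eqref{eq:dkw}, outside an event of probability at most $4|\cE|\exp(-\nm\tau_n^2/8)$, we have $\|\hat F_e^\pm-F_e^\pm\|_\infty\le\tau_n/4$ for all $e$ and both signs.

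Every $g$ with $|R_g-R_h|\le b$, even one chosen from the data, satisfies
\[
\hat F_e^+\le\hat F_{e,g}\le\hat F_e^- .
\]
Outside the exceptional event it follows that $\|\hat F_{e,g}-F_{e,h}\|_\infty\le\tau_n/4+\omega(h,b)$ for all $e$. The triangle inequality then gives
\begin{equation}\label{eq:sandwich}
|I(g)-\Delta(h)|\le\tau_n/2+2\omega(h,b).
\end{equation}

\textbf{Halting.} Apply this to each pair $(h_k,b_k)$ with $k\le\kd$. With the probability stated in (b), none of the exceptional events occurs and the bounds of Assumption~\ref{as:loc} hold. For $k<\kd$, \eqref{eq:sandwich} and Separation then give $I_k\ge3\tau_n/2>\tau_n$. At level $\kd$ we have $\Delta(f^\ast)=0$ and $2\omega_\kd\le\tau_n/2$, so \eqref{eq:sandwich} gives $I(g)\le\tau_n$ for both $g=h_\kd^\ast$ and $g=f^\ast$. This proves (b).

\textbf{The optional fit check.} If $\hat k=\kd$, then $\hat k^+=\kd$ unless $D_\kd-D_{\kd+1}\ge\eta_n$. This cannot happen if $\kd=K$. Otherwise, note that two numbers within $b$ of $\eps$ have squares differing by at most $4b(|\eps|+b)$. With probability at least $1-\alpha_n'$, the gap is therefore at most the sample average of $4b(|\eps|+b)$. Markov's inequality for this average proves (c).
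\end{proof}

\begin{remark}
Since (b) bounds a joint probability, the same lower bound holds for coverage conditional on halting at $\kd$. The proof uses only that $R_h$ is a real function of an observation. It therefore also covers the generalized residuals allowed in the source, with $\eps$ read as $R_{f^\ast}$.
\end{remark}

\section{The Linear Instantiation}
\label{sec:linear}

Let $\cH_k$ be the affine functions of $X_{S_k}$, for finite sets $S_0\subseteq\cdots\subseteq S_K$, fitted by least squares. Let $f^\ast(X)=\beta_0+\sum_{j\in S^\ast}\beta_jX_j$, with $\beta_j\ne0$ for $j\in S^\ast$. The laws $P_e$ are now fixed, and $n_e/n\to\pi_e>0$.

Call level $\ell$ \emph{regular} if, in each environment,
\begin{itemize}
\item $X_{S_\ell}$ has a finite, positive definite covariance matrix, and
\item $\eps$ is independent of $X_{S_\ell}$ and has mean zero, finite variance and a density bounded by some $L$.
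\end{itemize}
For $k\le\ell$, let $h_k$ be the population least-squares fit in $\cH_k$ under $\sum_e\pi_eP_e$.

\subsection{Least Squares Is Localized}

\begin{proposition}[Linear consistency]
\label{prop:linear}
Assume (i) and (iii), and let level $\kd$ be regular. Then Assumption~\ref{as:loc} holds with $\alpha_n\to0$. If also $\Delta(h_k)>0$ for all $k<\kd$, then
\[
\Pr\big[\hat k=\kd\text{ and }f^\ast,h_\kd^\ast\in\hat C\big]\to1 .
\]
The same limit then holds for $\hat k^+$ if $\kd=K$, or if level $\kd+1$ is regular and $n\eta_n\to\infty$.
\end{proposition}

\begin{proof}
Put $Z=(1,X_{S_\kd})$ and $A=2L\max_e\E_e\|Z\|$. For numbers $u_k>0$ take $b_k=u_k\|Z\|/A$. Given $Z$, the residual $R_{h_k}$ is a translate of $\eps$ and has density at most $L$, so $\omega_k\le u_k$. Let $d_k$ be the coefficient vector of $h_k^\ast-h_k$. By Cauchy--Schwarz, $|R_{h_k^\ast}-R_{h_k}|\le b_k$ whenever $\|d_k\|\le u_k/A$.

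By the law of large numbers, $\hat G=n^{-1}\sum_iZ_iZ_i^\top$ has a positive definite limit and every $d_k\to0$ in probability. Thus any constants $u_k>0$ will do for $k<\kd$. Since $\E_e[Z\eps]=0$, we have $h_\kd=f^\ast$ and $d_\kd=\hat G^{-1}v$, where $v=n^{-1}\sum_iZ_i\eps_i$. Chebyshev's inequality gives $v=O_p(n^{-1/2})$, and (iii) gives $n^{-1/2}=o(\tau_n)$. So we may take $u_\kd=\tau_n/4$, and Localization holds with $\alpha_n\to0$.

If $\Delta(h_k)>0$ for all $k<\kd$, choose $u_k=\Delta(h_k)/4$. Separation then holds for large $n$, and Theorem~\ref{thm:main}(b) applies. For $\hat k^+$ with $\kd<K$, form $\hat G$ and $v$ at level $\kd+1$. Then, with probability tending to one,
\[
D_\kd-D_{\kd+1}\le\frac1n\sum_i\eps_i^2-D_{\kd+1}=v^\top\hat G^{-1}v<\eta_n ,
\]
because $v^\top\hat G^{-1}v=O_p(1/n)$.
\end{proof}

The rule $\hat k$ places no condition on variables entering above $\kd$. They may be children of $Y$ or be confounded with it.

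\subsection{When Richness Implies Separation}

\begin{proposition}[Richness suffices generically]
\label{prop:rich}
Assume (i)--(iii), and let level $\kd$ be regular. Suppose that, in each environment, $\eps$ and the $X_j$ with $j\in S_\kd$ are mutually independent and have moment generating functions finite near zero. Hold their laws fixed. Then, for Lebesgue-almost every $(\beta_j)_{j\in S^\ast}$, we have $\Delta(h_k)>0$ for all $k<\kd$, and hence $\Pr[\hat k=\kd]\to1$.
\end{proposition}

\begin{proof}
Fix $k<\kd$. The set $O=S^\ast\setminus S_k$ is nonempty. Put $W=\sum_{j\in O}\beta_jX_j+\eps$, so that $R_{h_k}=W+a+\gamma^\top X_{S_k}$ for some $a$ and $\gamma$.

Suppose $\Delta(h_k)=0$. The residual has pooled mean zero and the same law in all environments, so it has mean zero in each. The normal equations and the independence of $W$ and $X_{S_k}$ give
\[
0=\sum_e\pi_e\,\E_e\big[R_{h_k}\,\gamma^\top X_{S_k}\big]=\sum_e\pi_e\operatorname{Var}_e\big(\gamma^\top X_{S_k}\big).
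\]
Hence $\gamma=0$, and $W$ has the same law in all environments. Write $\kappa_r^e$ for the $r$th cumulant under $P_e$. Cumulants add over independent summands, so
\begin{equation}\label{eq:cum}
\sum_{j\in O}\beta_j^{\,r}\big(\kappa_r^e(X_j)-\kappa_r^{e'}(X_j)\big)=0\qquad\text{for all }r\ge1\text{ and }e,e'\in\cE .
\end{equation}
By the moment assumption, the cumulants of $X_j$ determine its law. Richness therefore provides $r,e,e'$, not depending on $\beta$, for which the left side of \eqref{eq:cum} is a nonzero polynomial in $\beta$. Its zero set is null. Take the union over $k<\kd$ and apply Proposition~\ref{prop:linear}.
\end{proof}

\subsection{Neither Condition Can Be Deleted}
\label{sec:needed}

\textbf{Cancelling shifts.} The first model of Proposition~\ref{prop:twins} satisfies every hypothesis of Proposition~\ref{prop:rich}, and in particular is localized. But Proposition~\ref{prop:linear} applies to the second model, where $\Delta(h_0)>0$ because the mean of $Y$ is $e$. So $\Pr[\hat k=1]\to1$ in both models, although $\kd=3$ in the first. Neither Separation nor the exceptional null set can be dropped.

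\medskip
The next two examples satisfy (i)--(iii), yet $\Pr[I_\kd\le\tau_n]\to0$. Thus the causal level itself fails the test. The lower levels are separated in both, since the mean of their population residuals differs between the environments.

\medskip
\textbf{A child entering before a parent.} Let $X_2=e+N_1$, $Y=X_2+N_2$ and $X_1=e(Y-X_2)+N_3$, so that $\kd=2$. Under the pooled law, $X_1$ is orthogonal to $1$ and $X_2$, with $\E[X_1N_2]=1/2$ and $\E[X_1^2]=3/2$. Hence $h_2=X_2+X_1/3\ne f^\ast$. Its residual $(1-e/3)N_2-N_3/3$ has variance $10/9$ in one environment and $5/9$ in the other, so $\Delta(h_2)>0$. In each environment $Y$ has a bounded density given $X$, so $\omega(h_2,c\|(1,X)\|)\to0$ as $c\to0$. The fitted coefficients converge to those of $h_2$, and \eqref{eq:sandwich} gives $I_2\to\Delta(h_2)$ in probability.

\medskip
\textbf{Noise with atoms.} Let $X_1$ be uniform on $(e,e+1)$ and $Y=X_1+\eps$, where $\eps$ is an independent fair sign. Then $\kd=1$. The fitted residual is $\eps+d(X_1)$, where $d=f^\ast-h_1^\ast$ is affine with coefficients tending to zero in probability. Its slope is a nonzero multiple of $\sum_i(\eps_i-\bar\eps)X_{1,i}$, which is almost surely nonzero unless all signs agree. So, with probability tending to one, $d$ is strictly monotone and $|d|<1$ on $[0,2]$. Put $t=-1+d(1)$. In one environment no residual is at most $t$. In the other, exactly those with $\eps=-1$ are. Thus $I_1\ge1/2-o_p(1)$, even though the fit is consistent. This shows why a bound for i.i.d.\ samples cannot be applied directly to fitted residuals.

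\section{Conclusion}

Invariance and Richness do not determine the causal level, so the printed theorem fails for every stopping rule. Its confidence-set conclusion holds under (i) and (iii) alone. Its halting conclusion holds for the first level that passes the invariance test, once the fits are localized and the lower levels are separated, and the proof is the single inequality \eqref{eq:sandwich}.

Two questions remain. First, it would be useful to know which interventions give Separation generically when the covariates are dependent. Second, we have verified Localization only for linear least squares. For kernel or neural classes it calls for an error bound for the particular estimator, which then determines how fast $\tau_n$ may decrease.

\begin{thebibliography}{99}

\bibitem[Fan et~al.(2024)]{fan}
J.~Fan, C.~Fang, Y.~Gu and T.~Zhang. Environment invariant linear least squares. \emph{Annals of Statistics} 52, 2024. arXiv:2303.03092.

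\bibitem[Fokou\'e(2026)]{fokoue}
E.~Fokou\'e. sHAIL-Causal: A sequential staircase procedure for invariant causal predictor discovery. arXiv:2610.07057, 2026.

\bibitem[Heinze-Deml et~al.(2018)]{heinze}
C.~Heinze-Deml, J.~Peters and N.~Meinshausen. Invariant causal prediction for nonlinear models. \emph{Journal of Causal Inference} 6, 2018. arXiv:1706.08576.

\bibitem[Loynes(1980)]{loynes}
R.~M. Loynes. The empirical distribution function of residuals from generalised regression. \emph{Annals of Statistics} 8:285--298, 1980.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18:1269--1283, 1990.

\bibitem[Mogensen et~al.(2022)]{mogensen}
P.~B. Mogensen, N.~Thams and J.~Peters. Invariant ancestry search. \emph{International Conference on Machine Learning}, 2022. arXiv:2202.00913.

\bibitem[Patel(2026)]{patel}
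R.~Patel. What environment invariance identifies: Minimal invariant sets in reproducing kernel Hilbert spaces. arXiv:2611.30609, 2026.

\bibitem[Peters et~al.(2016)]{peters}
J.~Peters, P.~B\"uhlmann and N.~Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society B} 78:947--1012, 2016. arXiv:1501.01332.

\bibitem[Spirtes et~al.(2000)]{spirtes}
P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press, 2000.

\bibitem[van~der Vaart(1998)]{vaart}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wei and Dudley(2012)]{wei}
F.~Wei and R.~M. Dudley. Two-sample Dvoretzky--Kiefer--Wolfowitz inequalities. \emph{Statistics \& Probability Letters} 82:636--644, 2012.

\end{thebibliography}

\end{document}
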